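\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\halmos}{\hfill$\blacksquare$}

\begin{document}

\title{Between the Alpha- and Phi-Mixing Coefficients:\\
Computation and Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahsen and Vidyasagar showed that the alpha-mixing coefficient of two finite-valued random variables is NP-hard to compute, although the phi-mixing coefficient has a closed form. Both belong to the classical family $\alpha_{r,s}$, in which the covariance of two events is divided by the $r$-th and $s$-th powers of their probabilities. We ask how the complexity varies within this family. Unless P $=$ NP, exact computation takes polynomial time precisely when $\max\{r,s\}=1$. Our main result determines the best ratio of approximation for $0\le r,s\le 1/2$. For $r,s<1/2$ it is $[(1-2r)(1-2s)]^{-1/2}$ up to absolute constants, and for $\max\{r,s\}=1/2$ every constant ratio is NP-hard. Under the gap exponential time hypothesis, the best ratio for variables with $N$ values has order $\sqrt{\log N}$ if one exponent equals $1/2$, and order $\log N$ if both do. It follows that the best constant in the expander mixing lemma for a given regular graph is NP-hard to approximate within any constant. Under the same hypothesis, no efficient algorithm improves on the order of the logarithmic ratio that the second singular value achieves.
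\end{abstract}

\section{Introduction}

Two random variables $X,Y$ are independent when all the differences
\[
\Pr\{X\in S,\,Y\in T\}-\Pr\{X\in S\}\Pr\{Y\in T\}
\]
vanish. To turn these differences into a measure of dependence, one must decide how much weight to give to rare events. The $\alpha$-mixing coefficient takes the largest difference as it stands. The $\phi$-mixing coefficient first divides by $\Pr\{Y\in T\}$. Ahsen and Vidyasagar \cite{AV} found that this choice matters for computation. For finite-valued variables, $\alpha$ is NP-hard to compute but can be approximated within a constant factor, while $\phi$ has an explicit formula. They trace the difference to the induced matrix norms that represent the two coefficients.

It is natural to ask what happens in between. Dividing by $\Pr\{X\in S\}^r\Pr\{Y\in T\}^s$ gives the coefficients $\alpha_{r,s}$ studied by Bradley and Bryc \cite{BB}. Their complexity does not seem to have been examined. For variables with at most $N$ values, we prove the following.
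\begin{enumerate}
\item Computing $\alpha_{r,s}$ is NP-hard whenever $r,s<1$. If $r=1$ or $s=1$, it reduces to sorting.
\item For $r,s\le1/2$, semidefinite programming approximates $\alpha_{r,s}$ within a constant multiple of
\begin{equation}\label{eq:R}
R_{r,s}(N):=\sqrt{\ell_r\ell_s},\qquad
\ell_r:=\min\Big\{\frac1{1-2r},\ \log N\Big\}.
\end{equation}
\item This ratio has the best possible order for all $r,s\le1/2$. For $r,s<1/2$, and for ruling out constant ratios when $\max\{r,s\}=1/2$, we assume only P $\ne$ NP. For the exact dependence on $N$ we assume the gap exponential time hypothesis (Gap-ETH).
\item The lower bounds for $r=s=1/2$ also hold for the discrepancy of simple regular graphs.
\end{enumerate}
The third item is the main result. It shows that approximation becomes harder as one sets out from $\alpha$ towards $\phi$. Induced norms do not account for this. The norm associated with $\alpha_{r,s}$ is the one from $L_{1/s}$ to $L_{1/(1-r)}$. It can be approximated within one absolute constant for all $r,s\le1/2$ \cite{Nes}, and at $r=s=1/2$ it is a singular value. The hardness comes from the restriction to events.

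The closest earlier work concerns two points of the family. At $(0,0)$ the problem is that of the cut norm, for which Alon and Naor \cite{AN} gave a constant ratio and ruled out an approximation scheme. At $(1/2,1/2)$, with uniform marginals, it is the discrepancy of a matrix. The second singular value approximates the discrepancy within $O(\log N)$ \cite{BN,Nik,Lev}, and within $O(\log d)$ for $d$-regular graphs \cite{BL}. These papers give examples on which the singular value does no better, but such examples place no limit on other algorithms. Bhaskara, Charikar, Manokaran and Vijayaraghavan \cite{BCMV} studied the related problem QP-Ratio. They ruled out an approximation scheme assuming P $\ne$ NP, and constant ratios assuming an average-case hypothesis. Corollary \ref{cor:qp} derives the latter conclusion from P $\ne$ NP.

Several ideas in the proofs are borrowed. The use of Grothendieck's inequality for constraints on squared coordinates is standard; see \cite{Nes,BLN}. Our reduction composes a linear consistency check with a test on random signed sums, as do \cite{GRSW,BRS,BGGLT}. Those papers start from smooth label cover, whose size is too large for a logarithmic lower bound. We replace it by tensor powers of one explicit operator. The analysis of these powers is inspired by Dinur and Steurer \cite{DS}, and the saving from unordered tuples by birthday repetition \cite{MR}. Finally, vectors whose energy is spread over many scales already appear in the examples of \cite{BN,BL}. Here the spreading is forced by the unsatisfiability of a formula.

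\section{Definitions of the Interpolating Coefficients}

Let $X,Y$ take values in $\mathbb A=\{1,\dots,n\}$ and $\mathbb B=\{1,\dots,m\}$, with a rational joint distribution $\Theta=[\theta_{ij}]$ and positive marginals $\mu,\nu$. Put $N=\max\{n,m,2\}$ and
\[
\Gamma=[\gamma_{ij}]:=\Theta-\mu\nu^t .
\]
For any matrix $G$, write $G(S,T)=\sum_{i\in S,j\in T}G_{ij}$. The rows and columns of $\Gamma$ sum to zero, so complementing $S$ or $T$ changes only the sign of $\Gamma(S,T)$. The symbol $\log$ denotes the logarithm to base two.

\begin{definition}
For $r,s\in[0,1]$,
\[
\alpha_{r,s}:=\max_{\emptyset\ne S\subseteq\mathbb A,\ \emptyset\ne T\subseteq\mathbb B}
\frac{|\Gamma(S,T)|}{\mu(S)^r\,\nu(T)^s}.
\]
\end{definition}

Thus $\alpha_{0,0}=\alpha(X,Y)$ and $\alpha_{0,1}=\phi(X|Y)$, while $\alpha_{1,1}$ is the $\psi$-mixing coefficient. Exchanging $X$ and $Y$ exchanges $r$ and $s$.

The exponents are fixed rational numbers, and the input is $\Theta$. To \emph{compute} $\alpha_{r,s}$ in polynomial time means to find it within $2^{-b}$ in time polynomial in $b$ and the input length. An algorithm has \emph{ratio} $\rho(N)$ if its output always lies between $\alpha_{r,s}$ and $\rho(N)\alpha_{r,s}$. Algorithms are deterministic unless stated otherwise.

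\section{Computation of the Interpolating Coefficients}

\subsection{NP-Hardness of Exact Computation}

\begin{theorem}\label{thm:exact}
If $r,s<1$, then computing $\alpha_{r,s}$ is NP-hard.
\end{theorem}

{\bf Proof:}
Computing $\alpha=\max_{S,T}\Gamma(S,T)$ is NP-hard \cite[Theorem 3]{AV}. Given an instance $\Gamma$, let $D$ be a common denominator of its entries, so that $D\alpha$ is an integer. Fix a rational $\zeta$ with $\max\{1,r+s\}<\zeta<2$. Let $\epsilon=2^{-b}\le1/N$, where $b$ and $\zeta b$ are integers.

Add two rows and two columns, named $0$ and $*$. Give row $0$ the weight $1$, each old row the weight $\epsilon$, and row $*$ the weight $3-n\epsilon$. Call these weights $w$, and define column weights $w'$ in the same way. For old indices $i,j$ put
\[
G_{00}=1,\qquad G_{i0}=r\epsilon,\qquad G_{0j}=s\epsilon,\qquad
G_{ij}=\epsilon^\zeta\gamma_{ij}.
\]
Fill in row $*$ and column $*$ so that all rows and columns of $G$ sum to zero. For a small rational $\tau>0$ of polynomial length, $w(w')^t/16+\tau G$ is a joint distribution with marginals $w/4$ and $w'/4$. Its coefficient $\alpha_{r,s}$ is $\tau4^{r+s}\max F$, where
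\[
F(S,T)=\frac{|G(S,T)|}{w(S)^r\,w'(T)^s}.
\]
The index $*$ carries at least half of the weight. By taking complements, we may therefore assume that neither set contains it.

If exactly one of $S,T$ contains $0$, then $F\le(N+1)\epsilon^{1-\max\{r,s\}}$. If neither does, then $F\le\epsilon^{\zeta-r-s}$. If $S=\{0\}\cup S'$ and $T=\{0\}\cup T'$, where $S',T'$ consist of old indices, then
\[
F=\frac{1+r\epsilon|S'|+s\epsilon|T'|+\epsilon^\zeta\Gamma(S',T')}
{(1+\epsilon|S'|)^r(1+\epsilon|T'|)^s}
=1+\epsilon^\zeta\big[\Gamma(S',T')+O(N^2\epsilon^{2-\zeta})\big].
\]
For a suitable $b=O(\log(ND))$, the first two bounds are below $1/2$ and the last error term is below $1/(4D)$. Then $\epsilon^{-\zeta}(\max F-1)$ is within $1/(4D)$ of $\alpha$. So polynomially many digits of $\alpha_{r,s}$ determine $\alpha$. \halmos

\subsection{Upper and Lower Bounds for Exponents up to One Half}

For $a,b\in(0,1]$, let $c(a,b)$ be the maximum of $\sum_{i,j}\gamma_{ij}\langle\mathbf u_i,\mathbf v_j\rangle$ over Euclidean vectors satisfying
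\[
\|\mathbf u_i\|\le1,\qquad \sum_i\mu_i\|\mathbf u_i\|^2\le a,\qquad
\mathbf u_i=0\ \text{ if }\mu_i>a,
\]
together with the same conditions on $\mathbf v_j,\nu,b$. This is a semidefinite program. Let $c^*$ be the maximum of $c(a,b)/(a^rb^s)$ over all powers of two $a\in[\min_i\mu_i,1]$ and $b\in[\min_j\nu_j,1]$.

\begin{theorem}\label{thm:upper}
If $r,s\le1/2$, then
\[
\alpha_{r,s}\le2c^*\le129\,R_{r,s}(N)\,\alpha_{r,s}.
\]
Hence the ratio $130R_{r,s}(N)$ can be achieved in polynomial time.
\end{theorem}

{\bf Proof:}
Take optimal sets $S,T$, and round $\mu(S),\nu(T)$ up to powers of two $a,b$. The one-dimensional vectors given by $\pm1_S$ and $1_T$ are feasible. Thus $c^*\ge2^{-r-s}\alpha_{r,s}\ge\alpha_{r,s}/2$.

For the converse, fix $a,b$ and optimal vectors. Grothendieck's inequality (see \cite{AN}) states that the maximum of $\sum G_{ij}\langle\mathbf u_i,\mathbf v_j\rangle$ over unit vectors is at most $K_G<1.79$ times its maximum over signs. Apply it to $G_{ij}=\gamma_{ij}\|\mathbf u_i\|\|\mathbf v_j\|$. We get numbers $f_i=\pm\|\mathbf u_i\|$ and $g_j=\pm\|\mathbf v_j\|$ with $c(a,b)\le K_G\,f^t\Gamma g$. Since $f=\int_0^1(1_{\{f>t\}}-1_{\{f<-t\}})\,dt$, and likewise for $g$,
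\begin{equation}\label{eq:layers}
f^t\Gamma g\le4\alpha_{r,s}\int_0^1\mu\{|f|>t\}^r\,dt\int_0^1\nu\{|g|>t\}^s\,dt .
\end{equation}
Put $D(t)=\mu\{|f|>t\}/a$. The constraints give $D\le N$ and $\int_0^1tD(t)\,dt\le1/2$. If $r<1/2$, H\"older's inequality yields
\[
\int_0^1D^r\,dt\le\Big(\int_0^1tD\,dt\Big)^r\Big(\int_0^1t^{-r/(1-r)}dt\Big)^{1-r}
\le(1-2r)^{r-1}\le\frac2{\sqrt{1-2r}},
\]
where the last step uses $x^{-x/2}\le2$ for $x=1-2r$. For every $r\le1/2$ we also have $D^r\le1+\sqrt D$. Splitting the integral at $1/N$ and using the Cauchy--Schwarz inequality gives
\[
\int_0^1D^r\,dt\le2+\Big(\int_0^1tD\,dt\int_{1/N}^1\frac{dt}t\Big)^{1/2}\le3\sqrt{\log N}.
\]
The integrals in (\ref{eq:layers}) are therefore at most $3a^r\sqrt{\ell_r}$ and $3b^s\sqrt{\ell_s}$. Hence $2c^*\le72K_GR_{r,s}(N)\alpha_{r,s}$.

There are polynomially many pairs $(a,b)$. Each program is bounded, and is strictly feasible once the vectors forced to vanish are deleted. It can thus be solved with exponentially small additive error in polynomial time. This accuracy suffices because $\alpha_{r,s}\ge\max|\gamma_{ij}|$, the case $\Gamma=0$ being trivial. \halmos

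\subsection{An Exact Formula When One Exponent Equals One}

For each $j$, sort $\mathbb A$ by the value of $\gamma_{ij}/\mu_i$, breaking ties arbitrarily. Let $\mathcal S_j$ consist of the nonempty initial and final segments of this order.

\begin{theorem}\label{thm:formula}
For every $r\in[0,1]$,
\[
\alpha_{r,1}=\max_j\max_{S\in\mathcal S_j}\frac{|\Gamma(S,\{j\})|}{\mu(S)^r\,\nu_j}.
\]
\end{theorem}

{\bf Proof:}
As in \cite[Theorem 6]{AV}, the quotient $\Gamma(S,T)/\nu(T)$ is an average of the quotients $\Gamma(S,\{j\})/\nu_j$ over $j\in T$. So we may take $T=\{j\}$. Fix a sign and put $h(S)=\pm\Gamma(S,\{j\})$. We must maximize $h(S)/\mu(S)^r$, and may assume that the maximum $z$ is positive.

For $r=0$, take all indices at which $h$ is positive. For $r=1$, take one index with the largest value of $h(\{i\})/\mu_i$. For $0<r<1$, let $S$ be optimal and put $\lambda=zr\mu(S)^{r-1}$. If $S'$ differs from $S$ in one element, strict concavity gives
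\[
h(S')\le z\mu(S')^r<h(S)+\lambda\,[\mu(S')-\mu(S)].
\]
Thus $h(\{i\})/\mu_i$ exceeds $\lambda$ on $S$ and is less than $\lambda$ off $S$. Hence $S\in\mathcal S_j$. \halmos

\section{Optimality of the Bounds}

We reduce from the following promise problem, in which $\delta\in(0,1)$ is a fixed rational number.

\noindent{\bf Problem Gap-3SAT$(\delta)$:}\\
{\bf Instance:} A formula with $M$ clauses, each on three distinct variables. Either it is satisfiable, or every assignment violates at least $\delta M$ clauses.\\
{\bf Question:} Is the formula satisfiable?

The PCP theorem \cite{ALMSS} states that this problem is NP-hard for some $\delta$. Gap-ETH \cite{Din,MR} is the hypothesis that, for some $\delta$ and some $c_0>0$, it cannot be solved in time $O(2^{c_0M})$.

\begin{theorem}\label{thm:lower}
Let $r,s\le1/2$. The following statements hold for polynomial-time algorithms that approximate $\alpha_{r,s}$, even when both marginals are uniform.
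\begin{enumerate}
\item If $r,s<1/2$ and P $\ne$ NP, none has ratio $\frac1{2000}[(1-2r)(1-2s)]^{-1/2}$.
\item If $\max\{r,s\}=1/2$ and P $\ne$ NP, none has a constant ratio.
\item If $\max\{r,s\}=1/2$ and Gap-ETH holds, none has ratio $o(R_{r,s}(N))$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Let $\Sigma=\{1,\dots,7\}$. Given a finite set $V$ and an integer $k$, equip $\mathcal X=\R^{V\times\Sigma^k}$ with the two norms
\[
\|x\|^2=\E_v\sum_ax(v,a)^2,\qquad \|x\|_*^2=\E_v\max_ax(v,a)^2,
\]
where $v$ is uniform on $V$. Inner products and adjoints refer to the first norm. Call $x$ a \emph{labeling} if every row $x_v=x(v,\cdot)$ is a standard basis vector. Both norms of a labeling equal one.

The first lemma converts a formula into an ellipsoid in $\mathcal X$. The ellipsoid either contains a large multiple of a labeling, or is exponentially small in the second norm.

\begin{lemma}\label{lem:ellipsoid}
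There is a constant $\kappa=\kappa(\delta)<1$ with the following property. Given an instance of Gap-3SAT$(\delta)$ and an integer $1\le k\le M$, one can construct in time $(2M/k)^{O(k)}$ a set $V$, a Euclidean space $H$ with a rational Gram matrix, and a rational linear map $L:H\to\mathcal X$, such that:
\begin{enumerate}
\item $\|Lu\|\le\|u\|_H$ for all $u$.
\item If the formula is satisfiable, then $Lu$ is a labeling for some $u$ with $\|u\|_H^2=2$.
\item Otherwise, $\|Lu\|_*^2\le2\kappa^k\|u\|_H^2$ for all $u$.
\end{enumerate}
\end{lemma}

The second lemma makes this difference visible to events. It encodes $x$ as a function on $K$ layers. A labeling produces nonzero values of the same size on every layer. A row with only small entries produces a different scale on each layer, and no event correlates well with all of these scales.

\begin{lemma}\label{lem:scales}
For $1\le K\le k$, one can construct, in time polynomial in $|V|$ and $2^k$, a finite set $\mathbb A_K$, a rational multiple $\sigma_K$ of its counting measure with total mass $\Lambda_K\le2^K$, and a rational linear map $\Phi_K:\mathcal X\to L_2(\sigma_K)$, such that:
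\begin{enumerate}
\item $\Phi_K^*1=0$.
\item For every labeling $x$ there is a set $S$ with $\sigma_K(S)=1/2$ and $\Phi_K^*1_S=x/2$.
\item If $\|x\|\le1$ and $\|x\|_*\le2^{-K}$, then every set $S$ satisfies
\[
\Big|\int_S\Phi_Kx\,d\sigma_K\Big|\le7\sqrt{\sigma_K(S)/K}.
\]
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma \ref{lem:ellipsoid}:}

\emph{Step 1: The basic operator.}
Let $\mathcal C$ be the set of clauses. Choose $v\in\mathcal C$ uniformly, and then choose a variable $w$ of $v$ uniformly. Expectations in Steps 1 and 2 refer to this experiment, and unused variables are discarded. Index the seven satisfying assignments of each clause by $\Sigma$. When the clause is understood, $a(w)$ denotes the value that $a\in\Sigma$ gives to $w$.

Put $\eta=\delta/600$. Let $H_0$ consist of the triples $u=(x,y,z)$ with real entries $x(v,a)$, $y(w,b)$ and $z$, where $b\in\{0,1\}$. Define
\[
\|u\|^2=(1-2\eta)\|x\|^2+\eta\|y\|^2+\eta z^2,\qquad
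\|y\|^2=\E_w\sum_by(w,b)^2 .
\]
Here the norms on $\R^{\mathcal C\times\Sigma}$ are those defined above, with $V=\mathcal C$ and $k=1$. Thus $H_0$ is a weighted $L_2$ space on a set $\Omega$ of at most $14M$ coordinates. Define $W:H_0\to\R^{\mathcal C\times\Sigma}$ by
\begin{align*}
(Wu)(v,a)={}&(1-2\eta)x(v,a)+\eta\Big[z-\sum_{a'\ne a}x(v,a')\Big]\\
&+\eta\,\E_{w|v}\Big[y(w,a(w))-\sum_{a'\ne a,\ a'(w)=a(w)}x(v,a')\Big].
\end{align*}
Given a satisfying assignment, let $x$ and $y$ be the indicators of its restrictions to clauses and to variables, and let $z=1$. Both brackets then equal $x(v,a)$. So this triple $u_0$ has norm one, and $Wu_0=x$ is a labeling.

The entries of $W$ are bounded in absolute value by those of the nonnegative operator
\[
(W_+u)(v,a)=(1-2\eta)x(v,a)+2\eta\sum_{a'\ne a}x(v,a')
+\eta\,\E_{w|v}\,y(w,a(w))+\eta z .
\]

\emph{Step 2: A contraction.}
Suppose that the formula is unsatisfiable. We claim that, for all $u\ge0$,
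\begin{equation}\label{eq:base}
\|W_+u\|_*^2\le\kappa\|u\|^2,\qquad \kappa:=1-\eta\delta/12 .
\end{equation}
Let $f(v)=\max_a\E_{w|v}\,y(w,a(w))$, attained at $a_v$. By Jensen's inequality, $\E f^2\le\|y\|^2$.

Let $p_w(b)=\Pr\{a_v(w)=b\mid w\}$, and assign to each $w$ a value maximizing $p_w$. This assignment violates at least a fraction $\delta$ of the clauses. In each violated clause $v$ it disagrees with $a_v$ on at least one variable. Therefore
\[
\E_w\sum_bp_w(b)^2\le\E_w\max_bp_w(b)\le1-\delta/3 .
\]
By the Cauchy--Schwarz inequality, $\E f=\E_w\sum_bp_w(b)y(w,b)\le(1-\delta/6)\|y\|$. Consequently
\[
\E(f+z)^2\le(2-\delta/6)(\|y\|^2+z^2).
\]
The coefficients of $x_v$ in $(W_+u)(v,a)$ have sum of squares $(1-2\eta)^2+24\eta^2$. Hence
\[
\|W_+u\|_*\le\sqrt{(1-2\eta)^2+24\eta^2}\;\|x\|
+\eta\sqrt{2-\delta/6}\;\sqrt{\|y\|^2+z^2}.
\]
Another application of the Cauchy--Schwarz inequality gives
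\[
\|W_+u\|_*^2\le\Big[1-2\eta+\frac{24\eta^2}{1-2\eta}+\eta(2-\delta/6)\Big]\|u\|^2
\le\Big[1-\frac{\eta\delta}6+48\eta^2\Big]\|u\|^2 .
\]
This proves (\ref{eq:base}).

\emph{Step 3: Tensor powers.}
Identify $H_0^{\otimes k}$ with the functions on $\Omega^k$, with product weights. For an unsatisfiable formula we claim that
\begin{equation}\label{eq:tensor}
\E_{v\in\mathcal C^k}\max_{a\in\Sigma^k}(W^{\otimes k}u)(v,a)^2\le\kappa^k\|u\|^2 .
\end{equation}
Since $|W^{\otimes k}u|\le W_+^{\otimes k}|u|$, it suffices to prove this for $W_+$ and $u\ge0$. We use induction on $k$. For $\omega\in\Omega$ and $v'\in\mathcal C^{k-1}$, put
\[
g_{v'}(\omega)=\max_{a'\in\Sigma^{k-1}}\big(W_+^{\otimes(k-1)}u(\omega,\cdot)\big)(v',a').
\]
Because $W_+$ is nonnegative,
\[
(W_+^{\otimes k}u)\big((v_1,v'),(a_1,a')\big)\le(W_+g_{v'})(v_1,a_1).
\]
By (\ref{eq:base}), the quantity to be bounded is at most $\kappa\,\E_{v'}\|g_{v'}\|^2$. The induction hypothesis, applied for each $\omega$, gives $\E_{v'}\|g_{v'}\|^2\le\kappa^{k-1}\|u\|^2$. This proves (\ref{eq:tensor}).

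\emph{Step 4: Reducing the size.}
Let $H$ be the space of symmetric functions on $\Omega^k$. Its dimension is at most $\binom{15M}k$. For $u\in H$, the maximum in (\ref{eq:tensor}) depends only on the orbit of $v$ under permutations of its $k$ coordinates. There are $P=\binom{M+k-1}k$ orbits.

For each orbit, of probability $\pi$ say, put $\lfloor2P\pi\rfloor$ copies of one representative into $V$. Then $P\le|V|\le2P$, and the uniform distribution on $V$ gives that orbit probability at most $2\pi$. For $v\in V$ define
\[
(Lu)(v,a)=(W^{\otimes k}u)(v,a),\qquad \|u\|_H^2=\|u\|^2+\|Lu\|^2 .
\]
Property 1 is immediate. Property 2 holds with $u=u_0^{\otimes k}$. Property 3 follows from (\ref{eq:tensor}).

To construct these objects, index the coordinates of $H$ by multisets of $k$ elements of $\Omega$. The form $\|u\|^2$ is then diagonal, each entry being a multinomial coefficient times a product of weights. Row $(v,a)$ of $L$ is the list of coefficients of the polynomial
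\[
\prod_{i=1}^k\ \sum_{\omega\in\Omega}W_{(v_i,a_i),\omega}\,t_\omega ,
\]
which can be expanded one factor at a time. All dimensions and bit lengths, and hence the running time, are $(2M/k)^{O(k)}$. \halmos

{\bf Proof of Lemma \ref{lem:scales}:}
Regard $\Sigma^k$ as a subset of the field $\F$ with $8^k$ elements. Let $\Xi$ be the set of polynomials over $\F$ of degree at most three. For uniform $\xi\in\Xi$, the values $\xi(a)$ are uniform and four-wise independent. For $1\le j\le K$, fix a map $\chi_j:\F\to\{-1,0,1\}$ that takes each of the values $\pm1$ on a fraction $2^{-j-1}$ of $\F$. Put
\[
\mathbb A_K=\{(v,\xi,j,l):v\in V,\ \xi\in\Xi,\ 1\le j\le K,\ 1\le l\le2^j\},
\]
and give each point the mass $1/(K|V||\Xi|)$. The total mass is $(2^{K+1}-2)/K\le2^K$. Define
\[
(\Phi_Kx)(v,\xi,j,l)=\sum_a\chi_j(\xi(a))\,x(v,a).
\]
A function $h$ that does not depend on $l$ has integral $K^{-1}\sum_j2^j\,\E_{v,\xi}\,h$.

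Property 1 holds because each $\chi_j(\xi(a))$ has mean zero. For Property 2, let $a_v$ be the position of the one in $x_v$, and let $S=\{\chi_j(\xi(a_v))=1\}$. Then $\sigma_K(S)=1/2$. By pairwise independence, every $x'\in\mathcal X$ satisfies
\[
\int_S\Phi_Kx'\,d\sigma_K=\tfrac12\,\E_v\,x'(v,a_v)=\tfrac12\langle x,x'\rangle .
\]

For Property 3, write $h=\Phi_Kx$ and $e_v=\sum_ax(v,a)^2$, so that $\E_ve_v\le1$. Call $v$ \emph{bad} if $\max_ax(v,a)^2>2^{-K}e_v$, and \emph{good} otherwise. For fixed $v,j$ we have $\E_\xi h^2=2^{-j}e_v$. Therefore
\[
\int_{\{v\text{ bad}\}}h^2\,d\sigma_K=\E_v\big[e_v1_{\{v\text{ bad}\}}\big]
\le2^K\|x\|_*^2\le2^{-K}\le\frac1K .
\]
So the bad rows contribute at most $\sqrt{\sigma_K(S)/K}$ to $\int_S|h|\,d\sigma_K$.

For good $v$, four-wise independence and $j\le K$ give
\[
\E_\xi h^4\le2^{-j}\sum_ax(v,a)^4+3\cdot4^{-j}e_v^2\le4\cdot4^{-j}e_v^2 .
\]
Summing two geometric series shows that $\sum_j\min\{2^j,q^22^{-j}\}\le4q$ for all $q\ge0$. By Markov's inequality, it follows that
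\[
\sigma_K\{v\text{ good},\ |h|>t\}
\le\frac1K\,\E_v\sum_j\min\Big\{2^j,\ \Big(\frac{2e_v}{t^2}\Big)^22^{-j}\Big\}
\le\frac8{Kt^2}.
\]
The good rows thus contribute at most
\[
\int_0^\infty\min\Big\{\sigma_K(S),\frac8{Kt^2}\Big\}\,dt=2\sqrt{8\sigma_K(S)/K}.
\]
Since $1+2\sqrt8<7$, Property 3 follows. \halmos

{\bf Proof of Theorem \ref{thm:lower}:}
Fix an integer $C$ with $\kappa^C\le1/8$. Let $K,K'$ be positive integers with
\begin{equation}\label{eq:K}
K(1-2r)\le1,\qquad K'(1-2s)\le1 .
\end{equation}
Put $k=C\max\{K,K'\}$, so that $2\kappa^k\le4^{-\max\{K,K'\}}$. For each choice made below, $k\le M$ once $M$ is large. Apply the two lemmas, and let $B$ be the rational matrix on $\mathbb A_K\times\mathbb A_{K'}$ determined by
\begin{equation}\label{eq:B}
B(S,T)=\langle L^*\Phi_K^*1_S,\ L^*\Phi_{K'}^*1_T\rangle_H .
\end{equation}
Its rows and columns sum to zero. Let $n,m$ be its dimensions, and choose a rational $\tau>0$ with $\tau\max|B_{ij}|\le1/(nm)$. Then $\theta_{ij}=1/(nm)+\tau B_{ij}$ is a joint distribution with uniform marginals. It is constructed in time $(2M/k)^{O(k)}$, and
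\[
\alpha_{r,s}=\tau\Lambda_K^r\Lambda_{K'}^s\,Z,\qquad
Z:=\max_{S,T}\frac{|B(S,T)|}{\sigma_K(S)^r\,\sigma_{K'}(T)^s}.
\]

Suppose that the formula is satisfiable. Let $x=Lu$ be a labeling with $\|u\|_H^2=2$. Then $\|L^*x\|_H\ge\langle x,Lu\rangle/\|u\|_H=1/\sqrt2$. Lemma \ref{lem:scales} supplies sets $S,T$ of mass $1/2$ with $B(S,T)=\|L^*x\|_H^2/4$. Hence
\[
Z\ge1/8 .
\]

Suppose that the formula is unsatisfiable. If $\|u\|_H\le1$, then $\|Lu\|\le1$ and $\|Lu\|_*\le2^{-K}$. Lemma \ref{lem:scales} therefore gives
\[
\|L^*\Phi_K^*1_S\|_H=\max_{\|u\|_H\le1}\int_S\Phi_KLu\,d\sigma_K
\le\frac{7\sigma_K(S)^{1/2}}{\sqrt K}\le\frac{10\,\sigma_K(S)^r}{\sqrt K}.
\]
The last step uses $\sigma_K(S)^{1/2-r}\le2^{K(1-2r)/2}\le\sqrt2$, which follows from (\ref{eq:K}). The corresponding bound holds for $T$, so
\[
Z\le100/\sqrt{KK'} .
\]

Thus any algorithm whose ratio on these instances is at most $\sqrt{KK'}/1000$ decides Gap-3SAT$(\delta)$.

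For Statement 1, take $K=\lfloor1/(1-2r)\rfloor$ and $K'=\lfloor1/(1-2s)\rfloor$. Rounding down loses at most a factor of two in each. Since $k$ is constant, the reduction takes polynomial time.

For the other statements we may assume that $r=1/2$, so that (\ref{eq:K}) does not restrict $K$. Take $K'=K$ if $s=1/2$, and $K'=1$ otherwise. Letting $K$ be an arbitrarily large constant proves Statement 2.

For Statement 3, suppose that a polynomial-time algorithm has ratio $o(R_{r,s}(N))$. Fix $\epsilon\in(0,1)$ and take $K=\lfloor\epsilon M/C\rfloor$. As $M\to\infty$ we have $N\to\infty$ and $\log N=O(K\log(4/\epsilon))$. The ratio is then $o(\sqrt{KK'})$, so the algorithm decides all sufficiently large instances. The total running time is $2^{O(\epsilon\log(4/\epsilon)M)}$, with an implied constant independent of $\epsilon$. For small $\epsilon$ this contradicts Gap-ETH. \halmos

\section{Consequences for Graphs and Quadratic Ratios}

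For a matrix $B$, put
\[
\disc(B)=\max_{S,T\ne\emptyset}\frac{|B(S,T)|}{\sqrt{|S||T|}}.
\]
This is a norm, and it lies between $\max|B_{ij}|$ and the spectral norm. Let $J_q$ be the $q\times q$ matrix of ones. Then
\begin{equation}\label{eq:blow}
\disc(B\otimes J_q)=q\disc(B).
\end{equation}
Indeed, unions of whole blocks give the lower bound. For the upper bound, let $f_i,g_j\in[0,1]$ be the fractions of the blocks that two sets occupy. Writing $f,g$ as averages of indicators and using Jensen's inequality gives $|f^tBg|\le\disc(B)(\sum_if_i\sum_jg_j)^{1/2}$, which is the required bound.

The \emph{discrepancy} of a $d$-regular graph with $N$ vertices and adjacency matrix $A$ is $\disc(A-(d/N)J_N)$. It is the best constant in the expander mixing lemma for that graph. Bilu and Linial \cite{BL} showed that the second singular value of $A$ approximates it with ratio $O(\log d)$.

\begin{corollary}\label{cor:graph}
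Approximating the discrepancy of a simple $d$-regular graph within any constant is NP-hard, where $d$ is part of the input. Under Gap-ETH, no polynomial-time algorithm has ratio $o(\log d)$.
\end{corollary}

{\bf Proof:}
Take $r=s=1/2$ and $K=K'$ in (\ref{eq:B}). Then $B$ is a positive semidefinite $n\times n$ matrix, and $Z$ is a known multiple of $\disc(B)$. We may assume that $B\ne0$, since otherwise the formula is unsatisfiable.

Choose a prime $p\in[n^4,2n^4]$, and scale $B$ so that $\max|B_{ij}|=p/4$. Round the off-diagonal entries symmetrically to nearest integers, and adjust the diagonal to restore zero row sums. The resulting matrix $B'$ differs from $B$ by at most $n$ in spectral norm, and $|B'_{ij}|\le(p-1)/2$.

On the vertex set $\{1,\dots,n\}\times\F_p^2$, join $(i,x)$ to $(j,y)$ when
\[
(x_1-y_1)(x_2-y_2)\in\{1,\dots,(p-1)/2+B'_{ij}\}.
\]
Every nonzero value of the product arises from exactly $p-1$ differences $x-y$. The graph is therefore simple and regular, with $N=np^2$ and $d=n(p-1)^2/2$.

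Block $(i,j)$ of $A$ is a convolution on $\F_p^2$. Its eigenvalue on constants is $(p-1)((p-1)/2+B'_{ij})$. Each other eigenvalue is a sum of fewer than $p$ terms of the form
\[
\sum_{t\in\F_p\setminus\{0\}}\exp\big(2\pi\sqrt{-1}\,(at+bt^{-1})/p\big),\qquad(a,b)\ne(0,0).
\]
Each such term has modulus at most $2\sqrt p$ by Weil's bound \cite{Weil}. Hence $A-(d/N)J_N$ differs from $(p-1)p^{-2}B'\otimes J_{p^2}$ by at most $2np^{3/2}$ in spectral norm. By (\ref{eq:blow}) and $\disc(B)\ge p/4$, the discrepancy of the graph is
\[
(1+O(1/n))\,(p-1)\disc(B).
\]
Since $\log d=\Theta(\log n)$, the proof of Theorem \ref{thm:lower} gives both assertions. \halmos

QP-Ratio \cite{BCMV} asks for the maximum of $\sum_{i\ne j}G_{ij}x_ix_j/\sum_ix_i^2$ over nonzero vectors with entries in $\{-1,0,1\}$.

\begin{corollary}\label{cor:qp}
Approximating QP-Ratio within any constant is NP-hard.
\end{corollary}

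{\bf Proof:}
With $B$ as above, let $G=B\otimes J_2$. Since $G$ is positive semidefinite, (\ref{eq:blow}) gives $\max_SG(S,S)/|S|=\disc(G)=2\disc(B)$. For disjoint $S,T$ and $x=1_S-1_T$,
\[
x^tGx\le\disc(G)\big(\sqrt{|S|}+\sqrt{|T|}\big)^2\le4\disc(B)\sum_ix_i^2 .
\]
The diagonal entries of $G$ lie in $[0,\disc(B)]$. The value of QP-Ratio is therefore between $\disc(B)$ and $4\disc(B)$. \halmos

\section{Concluding Remarks}

We have classified exact computation of $\alpha_{r,s}$ on the whole unit square, and determined the order of the best ratio on $[0,1/2]^2$.

For $r<1/2<s<1$, known results on induced norms apply. Given any matrix $G$, one can add a heavy row and column as in Theorem \ref{thm:exact}, and so realize $\max|G(S,T)|/(|S|^r|T|^s)$ as a known multiple of $\alpha_{r,s}$. The argument behind (\ref{eq:layers}) places this maximum within a factor $O(\log^2N)$ of the induced $(1/s,1/(1-r))$-norm of $G$. Indeed, $\|f\|_{1/r}\le1$ implies $|\{|f|>t\}|^r\le\min\{N,1/t\}$. In this range of exponents, the norm admits no polynomial-time ratio $2^{(\log N)^{1-\epsilon}}$, for any $\epsilon>0$, unless NP has randomized quasi-polynomial algorithms \cite{BV,BGGLT}. The same therefore holds for $\alpha_{r,s}$.

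Under the stated hypotheses, the path $\alpha_{0,s}$ from $\alpha$ to $\phi$ thus has four stages. The best ratio has order $(1-2s)^{-1/2}$ for $s<1/2$, and order $\sqrt{\log N}$ at $s=1/2$. No power of $\log N$ suffices for $1/2<s<1$. At $s=1$ there is an exact formula.

Some questions remain. We have not determined the best ratio when $1/2<\max\{r,s\}<1$, and the absolute constants in Theorems \ref{thm:upper} and \ref{thm:lower} are far apart. Also, our lower bounds concern relative error, and the coefficients of the hard instances may be very small. It would be useful to know how well $\alpha_{r,s}$ can be approximated when it is bounded away from zero.

\begin{thebibliography}{99}

\bibitem{AV} M. E. Ahsen and M. Vidyasagar, ``Mixing coefficients between discrete and real random variables: Computation and properties,'' arXiv:1208.1720, 2012.

\bibitem{BB} R. C. Bradley and W. Bryc, ``Multilinear forms and measures of dependence between random variables,'' \emph{J. Multivariate Anal.}, vol. 16, 1985.

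\bibitem{Nes} Yu. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol. 9, 1998.

\bibitem{AN} N. Alon and A. Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM J. Comput.}, vol. 35, 2006.

\bibitem{BN} B. Bollob\'as and V. Nikiforov, ``Graphs and Hermitian matrices: Discrepancy and singular values,'' arXiv:math/0404559, 2004.

\bibitem{Nik} V. Nikiforov, ``Cut-norms and spectra of matrices,'' arXiv:0912.0336, 2009.

\bibitem{Lev} V. F. Lev, ``Discrete norms of a matrix and the converse to the Expander Mixing Lemma,'' arXiv:1410.5968, 2014.

\bibitem{BL} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol. 26, 2006. See also arXiv:math/0312022.

\bibitem{BCMV} A. Bhaskara, M. Charikar, R. Manokaran and A. Vijayaraghavan, ``On quadratic programming with a ratio objective,'' arXiv:1101.1710, 2011.

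\bibitem{BLN} V. Bhattiprolu, E. Lee and A. Naor, ``A framework for quadratic form maximization over convex sets through nonconvex relaxations,'' \emph{Proc. STOC}, 2021.

\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, ``Bypassing UGC from some optimal geometric inapproximability results,'' \emph{ACM Trans. Algorithms}, vol. 12, 2016.

\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' \emph{Proc. FOCS}, 2015.

\bibitem{BGGLT} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, ``Inapproximability of matrix $p\to q$ norms,'' \emph{SIAM J. Comput.}, vol. 52, 2023.

\bibitem{DS} I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' \emph{Proc. STOC}, 2014.

\bibitem{MR} P. Manurangsi and P. Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' \emph{Proc. ICALP}, 2017.

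\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{Din} I. Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC Report TR16-128, 2016.

\bibitem{Weil} A. Weil, ``On some exponential sums,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 34, 1948.

\bibitem{BV} A. Bhaskara and A. Vijayaraghavan, ``Approximating matrix $p$-norms,'' \emph{Proc. SODA}, 2011.

\end{thebibliography}

\end{document}
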